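# The Pointwise Accuracy of Convex Least Squares at Every Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex least squares is a tuning-free form of empirical risk minimization. It is trained on an average loss, but its predictions are used at individual inputs. We ask whether, with several covariates, it adapts at each input to the local shape of an arbitrary convex regression function. We show that, up to logarithms, it does so if and only if the dimension is at most three. For $d\le3$, simultaneously at all points of an arbitrary convex domain, its error is at most a constant times the local minimax error for a sample that is smaller by a polylogarithmic factor. The regression function need not be smooth, curved or bounded. For $d\ge4$, the estimator is polynomially suboptimal at interior points even when the regression function is zero. The positive result follows from an explicit affine-invariant bound that holds in every dimension, and whose exponent is the best possible in every dimension.

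## 1 Introduction

Convex regression fits a function to noisy data under the sole restriction that the function is convex (Hildreth, 1954). The least squares estimator (LSE) solves a quadratic program and has no bandwidth or penalty to select. Much of its appeal lies in the expectation that it smooths locally, averaging over large regions where the truth is nearly affine and over small regions where the truth bends sharply.

With one covariate, this expectation is well supported. Pointwise rates and limit laws at points of positive curvature are due to Mammen (1991) and Groeneboom et al. (2001). Dümbgen et al. (2004) obtained uniform rates that adapt to smoothness, and Chen and Wellner (2016) and Ghosal and Sen (2017) obtained faster rates at flat points. Cai et al. (2013) and Cai and Low (2015) introduced a benchmark that covers all these cases, by measuring the difficulty of estimating each individual convex function at a point.

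With several covariates, consistency was proved by Seijo and Sen (2011) and Lim and Glynn (2012). Most of the quantitative theory concerns integrated losses; see Han and Wellner (2016), Kur et al. (2019, 2024), and the preprints arXiv:2612.35456 and arXiv:2612.45956.¹ For the related problem of density estimation, Seregin and Wellner (2010) proved pointwise lower bounds under a curvature condition, and conjectured that maximum likelihood attains them in dimensions two and three. We know of no result for $d\ge2$ that decides whether the LSE attains the local benchmark at every convex function.

This paper makes three contributions. The first is a finite-sample bound on the error of the LSE, and of its subgradients, that holds for every convex function, at every point and in every dimension. It depends on the function only through the volume of the region around the point on which the function is nearly affine.

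The second is to show that for $d\le3$ this bound matches the local minimax error up to logarithms. The LSE therefore adapts to flat pieces, kinks, degenerate Hessians and unknown ridge directions, in any combination.

The third is to show that this property fails in every dimension $d\ge4$, and that the exponent in our bound cannot be improved.

Section 2 illustrates the question with an example, and Section 3 fixes the model. Section 4 states the main guarantee. Section 5 derives explicit rates and treats high dimensions, and Section 6 concludes. All proofs are in the appendix.

¹ The second preprint cites a manuscript entitled *Sup-norm convergence rates of nonparametric least squares estimators via local perturbations*, which we have not seen. We claim no priority for worst-case rates over smoothness classes.

## 2 Motivating Example

On the unit disc, consider the flat-bottomed bowl

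$$f(x)=(\|x\|-1/2)_+^2 .$$

Suppose we want to estimate $f(x)$ to accuracy $t$ by averaging nearby responses. We may average over any region, symmetric about $x$, on which $f$ is within $t$ of an affine function. If this region has area $V$, the noise in the average is of order $(nV)^{-1/2}$. Equating the two errors gives three different rates.

| Location | Size of the region | Area | Rate |
|---|---|---|---|
| $\lVert x\rVert<1/2$ | $1\times1$ | $1$ | $n^{-1/2}$ |
| $\lVert x\rVert=1/2$ | $t^{1/2}\times t^{1/4}$ | $t^{3/4}$ | $n^{-4/11}$ |
| $1/2<\lVert x\rVert<1$ | $t^{1/2}\times t^{1/2}$ | $t$ | $n^{-1/3}$ |

A bound on the integrated risk cannot distinguish these regimes, and an analysis based on a positive definite Hessian covers only the last. Our results show that the LSE attains all three, up to logarithms.

This is not automatic, because convexity ties distant fitted values together. Overfitting in one region can displace the fit in another, and Section 5.1 shows that in dimension four the displacement can exceed the local statistical error.

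## 3 Setup: Convex Least Squares

Let $\Omega\subset\mathbb R^d$ be a nonempty, bounded, open convex set. Let $\lambda$ be Lebesgue measure on $\mathbb R^d$, normalized so that $\lambda(\Omega)=1$. We observe

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,$$

where $f:\Omega\to\mathbb R$ is convex and the pairs $(X_i,\xi_i)$ are iid.

**Assumption 1.** The law $P$ of $X_i$ is concentrated on $\Omega$, where its density with respect to $\lambda$ lies between $1/\kappa$ and $\kappa$.

**Assumption 2.** For some $\sigma>0$, $\mathbb E(\xi_i\mid X_i)=0$ and $\mathbb E\{\exp(|\xi_i|/\sigma)\mid X_i\}\le3$.

*Remark 1.* Nothing beyond convexity is assumed of $f$. Both $f$ and $\Omega$ may depend on $n$, and the errors may be heteroscedastic. Assumption 2 holds in the *Gaussian model*, where $\xi_i\sim N(0,\sigma^2)$ independently of $X_i$.

**Definition 1 (LSE).** An LSE is any convex $\widehat f:\Omega\to\mathbb R$ that minimizes $\sum_i\{Y_i-g(X_i)\}^2$ over convex $g:\Omega\to\mathbb R$.

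The fitted values are the projection of $(Y_i)_{i\le n}$ onto a closed convex cone. Hence

$$\sum_{i=1}^n\{Y_i-\widehat f(X_i)\}\{g(X_i)-\widehat f(X_i)\}\le0\tag{1}$$

for every convex $g$. It is enough that $g$ be finite and convex on the convex hull of the design, since it then agrees at the design points with a maximum of finitely many affine functions. The LSE is not unique between design points, and our results hold for every version.

Throughout, $n\ge3$ and $L=\log n$. The letters $C$ and $c$ denote positive constants that depend only on $(d,\kappa)$ and may change between occurrences. Constants with subscripts are fixed, and also depend only on $(d,\kappa)$.

## 4 Local Accuracy of the LSE

### 4.1 Definitions and preliminaries

Our benchmark is the modulus of continuity of Donoho and Liu (1991), localized at one function as in Cai and Low (2015). Write $\mathbb P_f^n$ for the law of the sample in the Gaussian model, and $d_{\rm TV}$ for total variation distance, with values in $[0,1]$.

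**Definition 2.** The local minimax error of $f$ at $x\in\Omega$ is

$$\omega_n(f,x)=\sup\big\{|g(x)-f(x)|:\ g:\Omega\to\mathbb R\text{ convex},\ d_{\rm TV}(\mathbb P_f^n,\mathbb P_g^n)\le1/2\big\}.$$

*Remark 2.* For every $\delta<\omega_n(f,x)/2$, there is a convex $g$ such that any estimator errs by more than $\delta$, with probability at least $1/4$, under either $f$ or $g$. This remains true if the estimator is told that the truth is one of these two functions.

The benchmark has a geometric description.

**Definition 3.** For $x\in\Omega$ and $t,m>0$, let

$$B_t(x)=\Big\{z:\ x\pm z\in\Omega,\ \ \frac{f(x+z)+f(x-z)}2-f(x)\le t\Big\},$$

$$r_m(f,x)=\inf\Big\{t>0:\ \min(t/\sigma,1)^2\,\lambda\{B_t(x)\}\ge1/m\Big\},$$

with $\inf\emptyset=\infty$.

The set $B_t(x)$ is convex and symmetric. It is the projection of a Macbeath region of the epigraph of $f$; see Bárány and Larman (1988) for these regions. The next lemma is a multivariate counterpart of the symmetrization used by Cai et al. (2013).

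**Lemma 1.** *In the Gaussian model, under Assumption 1, there is a constant $C_1$ such that, for all $f$, $x$ and $n\ge1$,*

$$r_{C_1n}(f,x)\le\omega_n(f,x)\le5\,r_{n/C_1}(f,x).$$

### 4.2 Statistical guarantees for the LSE

The dimension enters our bound through the exponent

$$\gamma=\min\Big\{\frac12,\ \frac2{d+1}\Big\}.$$

**Theorem 1.** *Under Assumptions 1–2, there is a constant $C_0$ such that the following holds with probability at least $1-n^{-2}$. For every LSE $\widehat f$, every $x\in\Omega$ and every $t>0$ satisfying*

$$\min(t/\sigma,1)\,\big[n\lambda\{B_t(x)\}\big]^{\gamma}\ge C_0L^8,\tag{2}$$

*we have*

$$|\widehat f(x)-f(x)|\le18\,t .$$

*Moreover, $|(\widehat p-p)^\top z|\le272\,d\,t$ for all $z\in B_t(x)$ and all subgradients $\widehat p\in\partial\widehat f(x)$ and $p\in\partial f(x)$.*

*Remark 3.* The proof compares the LSE with a local perturbation of itself, a strategy used in one dimension by Dümbgen et al. (2004) and Schmidt-Hieber and Zamolodtchikov (2024). Raising a convex function is easy, since we can take its maximum with an affine function. To lower it, we attach a cone to its epigraph. The set on which this changes the function can have many long thin spikes, and without curvature we cannot control its size. We instead compare two cones with nearby apexes, chosen by pigeonholing so that the two affected sets have comparable volume. The noise enters only through sums over convex sets, a reduction used for global risk by Carpenter et al. (2018) and Kur et al. (2019).

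When $d\le3$ we have $\gamma=1/2$, and (2) is the condition in Definition 3 with a reduced sample size.

**Corollary 1.** *Let $d\le3$. In the Gaussian model, under Assumption 1, there is a constant $C_2$ such that, with probability at least $1-n^{-2}$,*

$$|\widehat f(x)-f(x)|\le18\,\omega_{n'}(f,x)\quad\text{for all }x\in\Omega,\qquad n'=\Big\lfloor\frac{n}{C_2L^{16}}\Big\rfloor,$$

*where $\omega_0=\infty$. On the same event,*

$$|\widehat f(x)-f(x)|\le C_2L^8\,\omega_n(f,x)$$

*at every $x$ for which the right side is at most $\sigma$.*

*Remark 4.* These bounds hold at all points on a single event, so they can be integrated against any test distribution. The unweighted LSE thus has a guarantee under arbitrary covariate shift within $\Omega$, including shifts to distributions that are singular with respect to $P$. Very near the boundary the benchmark is infinite, since a convex function can be arbitrarily large outside the convex hull of the design.

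## 5 The Shape of $f$ and its Implications

To obtain a rate from Theorem 1, it suffices to bound the volume of $B_t(x)$.

**Corollary 2.** *Let $d\le3$, let Assumptions 1–2 hold, and let the model and $x$ be fixed. Suppose that, in some linear coordinates and for some $0\le q\le d$, $H<\infty$ and $\beta_1,\dots,\beta_q\ge1$,*

$$f(x+z)+f(x-z)-2f(x)\le H\sum_{j\le q}|z_j|^{\beta_j}$$

*for all $z$ near zero. Put $\nu=\sum_{j\le q}1/\beta_j$. Then, almost surely,*

$$|\widehat f(x)-f(x)|=O\big\{(L^{16}/n)^{1/(2+\nu)}\big\}.$$

*If the reverse inequality also holds, with some positive constant in place of $H$, then $\omega_n(f,x)\asymp n^{-1/(2+\nu)}$ in the Gaussian model.*

Up to logarithms, this gives the rates of Section 2, as well as the following:

- $n^{-1/(d+2)}$ at every point of every convex function;
- $n^{-2/(d+4)}$ where the gradient is locally Lipschitz, with no lower bound on curvature;
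- $n^{-2/(q+4)}$ where, in addition, $f$ depends locally on only $q$ unknown linear combinations of the covariates;
- $n^{-1/2}$ where $f$ is locally affine, whatever it does elsewhere.

### 5.1 The impact of dimension

For $d\ge4$, the exponent $\gamma$ is smaller than $1/2$. The next result shows that the estimator really incurs this loss.

**Theorem 2.** *Let $d\ge4$, let $P$ be uniform on the unit ball $\Omega$, and let $f=0$ in the Gaussian model. Let $x_0=0$, and let $x_1,\dots,x_{d+1}$ be the vertices of a regular simplex centered at zero with circumradius $1/2$. With probability tending to one, every LSE satisfies*

$$\max_{0\le j\le d+1}|\widehat f(x_j)|\ge c\,\sigma\, n^{-2/(d+1)}.$$

*In contrast, $\omega_n(0,x_j)\le C\sigma n^{-1/2}$ for each $j$ and all large $n$.*

Corollary 1 is therefore false for every $d\ge4$, even with an arbitrary power of $\log n$. The exponent $\gamma$ in Theorem 1 also cannot be increased in any dimension. For $d\ge4$ this follows from Theorem 2. For $d\le3$, a larger exponent would estimate a constant function faster than the parametric rate.

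The cause is overfitting at the boundary. At each vertex of the convex hull of the design, the fitted value is at least the response. There are of order $n^{(d-1)/(d+1)}$ such vertices, and since the residuals sum to zero, the interior must compensate for them. Their number is of larger order than $\sqrt n$ exactly when $d\ge4$. The same geometry governs the global minimax rate on smooth domains (Han and Wellner, 2016).

## 6 Discussion

Up to logarithms, convex least squares attains the local minimax error at every convex function and every point if and only if $d\le3$. In higher dimensions it still obeys a local bound, with the square root of the local sample size replaced by the power $2/(d+1)$.

We have not optimized the power of the logarithm. Some logarithmic factor is to be expected in a bound that is simultaneous in $x$, but it may be removable at a single point when $d=2$. For $d\ge4$, Theorem 1 is sharp as a statement about all convex functions, but need not be sharp at a given one.

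It is natural to ask for the same result for the log-concave maximum likelihood estimator. Both of our perturbations are available there. However, our volume comparison uses Assumption 1, and would need to be replaced by a weighted version.

## References

Bárány, I. and D. G. Larman (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35.

Boucheron, S., O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17.

Caffarelli, L. A. (1996). Boundary regularity of maps with convex potentials II. *Ann. of Math.* 144.

Cai, T. T. and M. G. Low (2015). A framework for estimation of convex functions. *Statist. Sinica* 25.

Cai, T. T., M. G. Low and Y. Xia (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41.

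Carpenter, T., I. Diakonikolas, A. Sidiropoulos and A. Stewart (2018). Near-optimal sample complexity bounds for maximum likelihood estimation of multivariate log-concave densities. *COLT*.

Chen, Y. and J. A. Wellner (2016). On convex least squares estimation when the truth is linear. *Electron. J. Stat.* 10.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Dümbgen, L., S. Freitag and G. Jongbloed (2004). Consistency of concave regression with an application to current-status data. *Math. Methods Statist.* 13.

Ghosal, P. and B. Sen (2017). On univariate convex regression. *Sankhyā A* 79.

Groeneboom, P., G. Jongbloed and J. A. Wellner (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* 29.

Han, Q. and J. A. Wellner (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.

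Hildreth, C. (1954). Point estimates of ordinates of concave functions. *J. Amer. Statist. Assoc.* 49.

Kur, G., Y. Dagan and A. Rakhlin (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

Kur, G., F. Gao, A. Guntuboyina and B. Sen (2024). Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.* 52.

Lim, E. and P. W. Glynn (2012). Consistency of multidimensional convex regression. *Oper. Res.* 60.

Mammen, E. (1991). Nonparametric regression under qualitative smoothness assumptions. *Ann. Statist.* 19.

*On the risk of convex least squares at a strongly convex function.* arXiv:2612.45956.

*Risk and bias of least squares in convex and Lipschitz regression.* arXiv:2612.35456.

Schmidt-Hieber, J. and P. Zamolodtchikov (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* 30.

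Seijo, E. and B. Sen (2011). Nonparametric least squares estimation of a multivariate convex regression function. *Ann. Statist.* 39.

Seregin, A. and J. A. Wellner (2010). Nonparametric estimation of multivariate convex-transformed densities. *Ann. Statist.* 38.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.

## A Proofs of Technical Results

Since $x+B_t(x)\subset\Omega$, condition (2) forces $n\ge C_0^2$. In Lemmas 2–5 and in the proof of Theorem 1, we may therefore assume that $n$ exceeds any prescribed constant.

Put $\alpha=\max\{1,(d-1)/2\}$, so that $\gamma=1/(1+\alpha)$. For $K\subset\mathbb R^d$, write

$$N(K)=\#\{i:X_i\in K\},\qquad \mu(K)=\max\{n\lambda(K),1\}.$$

Besides John's ellipsoid theorem, we use two facts from convex geometry. Both are elementary when $d=1$.

**(F1)** (Bronshtein, 1976; van der Vaart and Wellner, 1996, Corollary 2.7.9.) Let $\Pi$ be a parallelepiped and $j\ge0$. There are at most $\exp(C2^{j\alpha})$ pairs of measurable sets $U\subset U'\subset\Pi$, with $\lambda(U'\setminus U)\le2^{-j}\lambda(\Pi)$, such that every compact convex $K\subset\Pi$ satisfies $U\subset K\subset U'$ for one of the pairs.

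**(F2)** (Bárány and Larman, 1988.) For a bounded convex set $K$, let $K[v]$ be the set of points of $K$ that lie in some closed halfspace $\mathcal H$ with $\lambda(K\cap\mathcal H)\le v$. For $0<v\le\lambda(K)$,

$$\lambda(K[v])\le C\lambda(K)\{v/\lambda(K)\}^{2/(d+1)}.$$

Consequently, $\lambda(K[v])\le C\lambda(K)^{1-\gamma}v^\gamma$ for all $v>0$.

### A.1 Lemmas

The first lemma contains all the probability needed for Theorem 1.

**Lemma 2.** *Under Assumptions 1–2, there is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which the design points are distinct and every convex $K\subset\mathbb R^d$ satisfies:*

*(a) $\big|\sum_i\xi_i1_K(X_i)\big|\le C\sigma L\,\mu(K)^{1-\gamma}$;*

*(b) $|N(K)-nP(K)|\le CL\,\mu(K)^{1-\gamma}$;*

*(c) $N(K)\ge c\,n\lambda(K)$, provided $K\subset\Omega$ and $n\lambda(K)\ge CL$.*

*Proof.* Ellipsoids form a VC class. The relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) shows that, with probability at least $1-n^{-3}$,

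$$N(E)\ge nP(E)-C\sqrt{nP(E)L}\quad\text{for every ellipsoid }E.$$

Every $K$ in (c) contains an ellipsoid of measure at least $c\lambda(K)$, and (c) follows.

For (a) and (b), it suffices to treat compact $K\subset\Omega$. Indeed, $K\cap\Omega$ is approximated in measure by compact convex subsets containing the same design points. By affine invariance, assume that $\Omega$ lies between the centered open balls of radii $1$ and $d$.

The $1/n$-neighborhood of $K$ has measure at most $\lambda(K)+C/n$. By John's theorem, it lies in a parallelepiped $z+A[-1,1]^d$ of comparable measure, with $\|z\|,\|A\|\le C$ and $\|A^{-1}\|\le Cn$. Rounding the entries of $z$ and $2A$ to multiples of $n^{-2}$ gives a larger parallelepiped, still of comparable measure. Thus there is a deterministic family of at most $n^C$ parallelepipeds $\Pi$, each with $\mu(\Pi)\le Cn$, such that every $K$ lies in one with $\mu(\Pi)\le C\mu(K)$.

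Fix $\Pi$, and put $\mu=\mu(\Pi)$ and $J=\lceil\gamma\log_2\mu\rceil$. Let $(U_j,U_j')$ be a pair from (F1) for $K$ at level $j$, and let $U_{-1}=\emptyset$. Then

$$1_K=\sum_{j=0}^J(1_{U_j}-1_{U_{j-1}})+1_{K\setminus U_J}.$$

The $j$th increment is supported on a set of probability at most $C2^{-j}\mu/n$. As $K$ varies, it ranges over at most $\exp(C2^{j\alpha})$ functions.

Let $\zeta_i$ denote either $\xi_i/\sigma$ or $1$, and put $\tau_j=C(2^{j\alpha}+L)$. We apply Bernstein's inequality, with a union bound over $\Pi$, $j$ and the brackets. With probability at least $1-n^{-3}$, both of the following hold:

- the centered sum of $\zeta_i$ times any $j$th increment is at most $C(\sqrt{2^{-j}\mu\tau_j}+\tau_j)$ in absolute value;
- $\sum_i|\zeta_i|1_{U_J'\setminus U_J}(X_i)$ and its mean are at most $C(2^{-J}\mu+\tau_J)$.

Each of $\sqrt\mu\,2^{J(\alpha-1)/2}$, $2^{J\alpha}$ and $2^{-J}\mu$ is at most $C\mu^{1-\gamma}$. The total is therefore at most

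$$C\big\{(J+1)\mu^{1-\gamma}+\sqrt{\mu L}+(J+1)L\big\}\le CL\mu^{1-\gamma},$$

where we used $J+1\le C\min(L,\sqrt\mu)$ and $\gamma\le1/2$. ∎

The remaining lemmas are deterministic, and we work on $\mathcal E$. Let $\mathcal A$ be the convex set of affine functions $\ell$ such that $\ell(X_i)\le\widehat f(X_i)$ for all $i$. Define

$$u(y)=\sup_{\ell\in\mathcal A}\ell(y)=\min\Big\{\sum_iw_i\widehat f(X_i):\ w_i\ge0,\ \sum_iw_i=1,\ \sum_iw_iX_i=y\Big\}.$$

The equality is linear programming duality. The function $u$ is finite exactly on the convex hull of the design, which lies in $\Omega$. We have $\widehat f\le u$ on $\Omega$, with equality at the design points.

The next result limits how far $u$ can fall below an affine minorant of $f$.

**Lemma 3.** *There is a constant $C_3$ with the following property. Let $\ell$ be affine with $\ell\le f$ on $\Omega$, and put $S=\{\ell>u\}$ and $H=\max(\ell-u)_+$. Then*

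$$H\,\mu(S)^\gamma\le\Lambda:=C_3\sigma L^2.$$

*Proof.* Assume $H>0$, and put $\phi=(\ell-u)_+$. Apply (1) with $g=\max(u,\ell)=u+\phi$. Since $f-u\ge\phi$ on $S$,

$$\sum_i\phi(X_i)^2\le-\sum_i\xi_i\phi(X_i)=-\int_0^H\sum_i\xi_i1\{\phi(X_i)>\tau\}\,d\tau\le CH\sigma L\,\mu(S)^{1-\gamma}.$$

The last step uses Lemma 2(a), as the sets $\{\phi>\tau\}$ are convex subsets of $S$.

By the second formula for $u$, the maximum $H$ is attained at a design point $X_*$. By concavity, $\phi\ge H/2$ on $(S+X_*)/2$.

If $n\lambda(S)\ge CL$, Lemma 2(c) shows that the left side of the display is at least $cH^2\mu(S)$. Hence $H\mu(S)^\gamma\le C\sigma L$. Otherwise $\mu(S)\le CL$ and the left side is at least $H^2$. Hence $H\mu(S)^\gamma\le C\sigma L\mu(S)\le C\sigma L^2$. ∎

We now pass from one affine minorant to $f$ itself.

**Lemma 4.** *If $K$ is convex and $u\le b$ on $K$ for some real $b$, then*

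$$\sum_{X_i\in K}\{f(X_i)-b\}_+\le C\sigma L^3\mu(K)^{1-\gamma}.$$

*Proof.* Note that $K\subset\Omega$, so $\mu:=\mu(K)\le n$. For $\tau>0$, let $K_\tau=\{y\in K:f(y)>b+\tau\}$.

Take $y\in K_\tau$, and let $\ell$ be a supporting affine function of $f$ at $y$. There is a closed halfspace $\mathcal H\ni y$ on which $\ell\ge f(y)$, so $\ell-u>\tau$ on $K\cap\mathcal H$. Lemma 3 gives

$$\tau<\Lambda\qquad\text{and}\qquad n\lambda(K\cap\mathcal H)\le(\Lambda/\tau)^{1/\gamma}.$$

Thus $K_\tau$ is empty for $\tau\ge\Lambda$. For $\tau<\Lambda$, (F2) gives

$$n\lambda(K_\tau)\le\min\{\mu,\ C\mu^{1-\gamma}\Lambda/\tau\}.$$

The set $K_\tau$ is a difference of two nested convex sets. By Lemma 2(b), $N(K_\tau)\le\kappa n\lambda(K_\tau)+CL\mu^{1-\gamma}$. The sum in the statement equals $\int_0^\Lambda N(K_\tau)\,d\tau$. Splitting the integral at $\Lambda\mu^{-\gamma}$ bounds it by $C\Lambda L\mu^{1-\gamma}$. ∎

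The last lemma constructs the perturbation that lowers $u$.

**Lemma 5.** *Suppose that $u(0)=T>0$, and that $u\le2T$ on a parallelepiped $D$ centered at zero. Let $\|\cdot\|_D$ be the norm with unit ball $D$. For $a\in[T/2,T)$, define*

$$v_a=\sup\{\ell\in\mathcal A:\ell(0)\ge a\},\qquad h_a=\sup\{\ell\in\mathcal A:\ell(0)=a\},$$

*where the suprema are pointwise. Put $\psi_a=v_a-h_a$ and $S_a=\{\psi_a>0\}$. Then:*

*(a) $v_a$ and $h_a$ are convex and $2T$-Lipschitz on $\mathbb R^d$ for $\|\cdot\|_D$, and $0\le\psi_a\le T$;*

*(b) $u=v_a$ on $S_a$, and $u-\psi_a$ is convex;*

*(c) $0\in S_a\subset\Omega$, and $S_a$ decreases as $a$ increases;*

*(d) if $a<b<T$, $y\in S_b$ and $s\in[0,1]$, then*

$$v_a(sy)\ge(1-s)b+su(y),\qquad h_a(sy)\le(1-s)a+su(y).$$

*Proof.* (a) If $\ell\in\mathcal A$ and $\ell(0)\ge0$, then $\ell-\ell(0)\le2T$ on $D$. By symmetry of $D$, $\ell$ is $2T$-Lipschitz. If $\ell(0)\ge a$, then $\ell-\ell(0)+a$ also belongs to $\mathcal A$. Since $\ell(0)\le T$, this gives $\psi_a\le T-a$.

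(b) Define $h_b$ by the same formula for every $b\le T$. It is finite, because $u$ is finite near zero and has a supporting affine function there. Since $\mathcal A$ is convex, $b\mapsto h_b(y)$ is concave for each $y$.

We have $v_a=\sup_{a\le b\le T}h_b$. Put $g_a=\sup_{b\le a}h_b$, which is convex. A concave function cannot exceed its value at $a$ on both sides of $a$. Therefore

$$\min(v_a,g_a)=h_a,\qquad\max(v_a,g_a)=u.$$

On $S_a$ this gives $g_a=h_a$ and $u=v_a$. Off $S_a$ it gives $u=g_a$. In both cases $u-\psi_a=g_a$.

(c) We have $\psi_a(0)=T-a>0$. By (b), $u$ is finite on $S_a$, so $S_a\subset\Omega$. Monotonicity follows because $g_a$ increases with $a$.

(d) If $\ell\in\mathcal A$ and $\ell(0)\ge b$, then $v_a(sy)\ge\ell(sy)\ge(1-s)b+s\ell(y)$. Take the supremum over such $\ell$ and use $v_b(y)=u(y)$. For the second inequality, use $h_a(sy)=(1-s)a+sh_a(y)$ and $h_a\le u$. ∎

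### A.2 Proofs of main results

**Proof of Theorem 1.** Work on $\mathcal E$. Fix $(x,t)$ satisfying (2), and write $B=B_t(x)$. Subtracting one affine function from $f$, $\widehat f$ and the responses changes neither the errors nor $B$. We may thus assume that $f(x)=0$ and $p=0$. Then

$$f\ge0\ \text{ on }\Omega,\qquad f\le2t\ \text{ on }x+B.$$

*Step 1: scales.* By John's theorem, there is a closed parallelepiped $R$ centered at zero with $R\subset B\subset2dR$. Put

$$k=\lceil2\log_2n\rceil\le4L,\qquad D=\frac{R}{4k},\qquad \eta=\frac\varepsilon k,\qquad\mu_0=n\lambda(\eta D).$$

Here $\varepsilon\in(0,1/128]$ will be fixed in Step 6, depending only on $(d,\kappa)$. The constants $C$ and $c$ below do not depend on $\varepsilon$.

We have $\mu_0\ge\{\varepsilon/(128dL^2)\}^d\,n\lambda(B)$ and $2d\gamma\le4$. Hence (2) gives

$$\mu_0^\gamma\ge\Gamma L^4\max(1,\sigma/t),\tag{3}$$

where $\Gamma$ can be made as large as we wish by choosing $C_0$ after $\varepsilon$.

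Call a set *large* if its measure is at least $\lambda(\eta D)$. By (3) and Lemma 2(c), every large convex subset of $\Omega$ contains at least $c\mu_0$ design points. By (3) and Lemma 3,

$$\text{no affine }\ell\le f\text{ satisfies }\ell-u>t\text{ throughout a large set.}\tag{4}$$

We also have

$$x+\tfrac\rho2R\ \subset\ \operatorname{conv}\{X_i:X_i\in x+\rho R\},\qquad\rho\in\{1,1/8\}.\tag{5}$$

To see this, use coordinates in which $x+\rho R=[-1,1]^d$. Each corner cube $\prod_j(\pm[1/2,1])$ is large, so it contains a design point. For each vector $e$, one of these points has inner product at least $\|e\|_1/2$ with $e$. Their convex hull therefore contains $[-1/2,1/2]^d$.

The main task is to show that

$$u\le16t\quad\text{on }x+R/4.\tag{6}$$

In Steps 2–6 we suppose that (6) fails and derive a contradiction.

*Step 2: choice of a center.* Write $\Delta=u-f$. Inequality (1) with $g=f$ gives $\sum_i\Delta(X_i)^2\le\sum_i\xi_i^2$. Lemma 2(a), applied to singletons, gives $|\xi_i|\le C\sigma L$. Also, (2) implies $t\ge C_0\sigma L^8/\sqrt n$. Thus $|\Delta(X_i)|\le nt$ for all $i$, and (5) yields $u\le(n+2)t$ on $x+R/2$.

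For $0\le j\le k$, let $T_j$ be the maximum of $u$ on $x+\{1/4+j/(4k)\}R$. We have $T_0>16t$ and $T_k\le(n+2)t\le2^kT_0$. Hence $T_{j+1}\le2T_j$ for some $j<k$.

Put $T=T_j$, and move the origin to a point where this maximum is attained. Then

$$u(0)=T>16t,\qquad u\le2T\ \text{ on }D,\qquad0\le f(0)\le T/8,$$

so Lemma 5 applies.

*Step 3: choice of an apex.* Put $W(a)=\lambda(S_a+D/k)$. By Lemma 5(c), $W$ is nonincreasing and $W(a)\ge\lambda(D/k)\ge1/n$. Since $S_a$ and $D/k$ both lie in $\Omega$, we also have $W(a)\le2^d$.

Consider the $k+1$ levels $T/2+jT/(4k)$, $0\le j\le k$. Since $2^dn\le2^k$, two consecutive levels $a<b$ satisfy

$$b-a=\frac T{4k},\qquad W(a)\le2W(b).\tag{7}$$

Write $\psi=\psi_a$. By Lemma 5(b), we may apply (1) with $g=u-\psi$. With $\Delta_+$ and $\Delta_-$ denoting the positive and negative parts of $\Delta$, this gives

$$\sum_i(\Delta_+\psi)(X_i)\le\sum_i(\Delta_-\psi)(X_i)+\sum_i\xi_i\psi(X_i).\tag{8}$$

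To bound the two sides, partition $\mathbb R^d$ into half-open translates of $\eta D$, which we call tiles. Each tile has $\|\cdot\|_D$-diameter $2\eta$.

*Step 4: the left side of (8).* Put $s=1/32$ and $G=s(S_b+D/k)$. We claim that

$$\psi\ge\frac T{10k}\quad\text{and}\quad\Delta\ge\frac T5\qquad\text{on }G.\tag{9}$$

Let $z=s(y+e)$ with $y\in S_b$ and $e\in D/k$. Parts (a) and (d) of Lemma 5 give

$$v_a(z)\ge(1-s)b+su(y)-\frac{2sT}k,\qquad h_a(z)\le(1-s)a+su(y)+\frac{2sT}k.$$

Subtracting gives $\psi(z)\ge15T/(128k)$. This proves the first claim and shows that $G\subset\Omega$. Since $b\ge T/2$ and $k\ge2$, we also obtain

$$u(z)\ge v_a(z)\ge T/2-3sT/2+su(y).$$

Next put $w=(y+e)/2$. By convexity, $u\le u(y)/2+T$ on $(y+D)/2$, and this set contains $w+D/4$. A supporting affine function of $f$ at $w$ is at least $f(w)$ on half of $w+D/4$, which is a large set. By (4),

$$f(w)\le u(y)/2+T+t\le u(y)/2+2T.$$

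Since $z=2sw$, convexity of $f$ gives

$$f(z)\le(1-2s)f(0)+2sf(w)\le T/8+su(y)+4sT.$$

Hence $\Delta(z)\ge3T/8-11sT/2\ge T/5$, which proves (9).

Now let $G_0=sS_b+\frac s{2k}D$. Since $2\eta\le s/(2k)$, every tile that meets $G_0$ lies in $G$. Moreover, $G$ is covered by $2^d$ translates of $G_0$, so $\lambda(G_0)\ge(s/2)^dW(b)$. Thus $G$ contains at least $c\,nW(b)/\mu_0$ tiles, each with at least $c\mu_0$ design points. By (9),

$$\sum_i(\Delta_+\psi)(X_i)\ge c\,T^2\,nW(b)/k.\tag{10}$$

*Step 5: the right side of (8).* Only tiles that meet $S_a$ contribute. These lie in $S_a+D/k$, so by (7) there are at most $2nW(b)/\mu_0$ of them. Fix such a tile $Q$. By Lemma 2(b) and (3), $N(Q)\le2\kappa\mu_0$.

Put $\bar v=\sup_Qv_a$, and let $K=Q\cap\{u\le\bar v\}$, which is convex. If $X_i\in Q\cap S_a$, then $u(X_i)=v_a(X_i)\in[\bar v-4T\eta,\bar v]$. Hence $X_i\in K$, and

$$\Delta_-(X_i)\le\{f(X_i)-\bar v\}_++4T\eta.$$

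Since $\psi\le T$, Lemma 4 gives

$$\sum_{X_i\in Q}(\Delta_-\psi)(X_i)\le CT\sigma L^3\mu_0^{1-\gamma}+CT^2\eta\mu_0.$$

For the noise term, put $\bar h=\sup_Qh_a$, so that $0\le\bar v-\bar h\le T$. On $Q$,

$$\psi=\bar v-\bar h-\int_0^{4T\eta}1\{v_a<\bar v-\tau\}\,d\tau+\int_0^{4T\eta}1\{h_a<\bar h-\tau\}\,d\tau.$$

The tile $Q$ and its intersections with these sublevel sets are convex. Lemma 2(a) therefore gives

$$\Big|\sum_{X_i\in Q}\xi_i\psi(X_i)\Big|\le CT\sigma L\,\mu_0^{1-\gamma}.$$

Summing over tiles, the right side of (8) is at most

$$C\,T^2\,nW(b)\Big(\eta+\frac{\sigma L^3}{T\mu_0^\gamma}\Big).\tag{11}$$

*Step 6: the contradiction.* Since $T\ge t$ and $k\le4L$, (3) gives $\sigma L^3/(T\mu_0^\gamma)\le4/(\Gamma k)$. Comparing (10) and (11), we obtain

$$c\le C(\varepsilon+4/\Gamma).$$

This is false if $\varepsilon$ is small enough and $C_0$ is then taken large enough. Hence (6) holds.

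*Step 7: conclusion.* By (6), $\widehat f\le16t$ on $x+R/4$, and in particular at $x$. Suppose that $\widehat f(x)<-18t$. For $y\in x+R/8$, convexity gives

$$\widehat f(y)\le\{\widehat f(x)+\widehat f(2y-x)\}/2<-t.$$

Thus $u<-t$ at the design points in $x+R/8$, and by (5) throughout the large set $x+R/16$. This contradicts (4) with $\ell=0$. Therefore $|\widehat f(x)|\le18t$.

Finally, for $z\in R/4$ we have $\widehat p^\top z\le\widehat f(x+z)-\widehat f(x)\le34t$. Since $R$ is symmetric and $B\subset8d(R/4)$, the subgradient bound follows. ∎

**Proof of Lemma 1.** Put $\varphi(t)=\min(t/\sigma,1)^2\lambda\{B_t(x)\}$, which is nondecreasing. The Hellinger affinity between $\mathbb P_f^n$ and $\mathbb P_g^n$ is $(1-\delta)^n$, where

$$\delta=\int\Big[1-\exp\Big\{-\frac{(g-f)^2}{8\sigma^2}\Big\}\Big]dP.$$

The integrand lies between $\frac19\min\{(g-f)^2/\sigma^2,1\}$ and $\min\{(g-f)^2/\sigma^2,1\}$. The standard inequalities between affinity and total variation give

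$$1-e^{-n\delta}\le d_{\rm TV}(\mathbb P_f^n,\mathbb P_g^n)\le\sqrt{2n\delta}.$$

*Lower bound.* We use a centered section of $f$, as in Caffarelli (1996). Let $0<t<r_{C_1n}(f,x)$, so that $\varphi(t)<1/(C_1n)$. Among affine $\ell$ with $\ell(x)=f(x)+t$, choose one that minimizes $\int_\Omega(\ell-f)_+\,d\lambda$. A minimizer exists, because the integral is finite, continuous and coercive in the slope.

The zero set of the concave function $\ell-f$ is null, so we may differentiate in the slope. This shows that the open convex set $S=\{y\in\Omega:\ell(y)>f(y)\}$ has centroid $x$. By the Minkowski–Radon centroid inequality, $x-z/d\in S$ whenever $x+z\in S$.

It follows that $(S-x)/d\subset B_t(x)$, so $\lambda(S)\le d^d\lambda\{B_t(x)\}$. Also, applying concavity to

$$x=\frac{x+z}{d+1}+\frac{d}{d+1}\Big(x-\frac zd\Big)$$

gives $\ell-f\le(d+1)t$ on $S$.

The convex function $g=\max(f,\ell)$ therefore has $g(x)-f(x)=t$ and $\delta\le\kappa(d+1)^2d^d\varphi(t)$. If $C_1\ge8\kappa(d+1)^2d^d$, then $d_{\rm TV}\le1/2$, and so $\omega_n(f,x)\ge t$.

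*Upper bound.* Let $t>r_{n/C_1}(f,x)$, so that $\varphi(t)\ge C_1/n$. Write $B=B_t(x)$, and let $g$ be convex with $d_{\rm TV}\le1/2$. Then $n\delta\le1$. For $C_1>9\kappa4^d$, this gives

$$\lambda\{|g-f|>t\}\le9\kappa\lambda(B)/C_1<4^{-d}\lambda(B).$$

Subtract a supporting affine function of $f$ at $x$ from both functions, so that $f(x)=0$ and $0\le f\le2t$ on $x+B$.

For $y\in x+B/2$, we have $g\ge g(y)$ on half of $y+B/2$. That half lies in $x+B$ and has measure at least $4^{-d}\lambda(B)$, so $g(y)\le3t$. The set $x+B/4$ has measure $4^{-d}\lambda(B)$, so it contains a point $y$ with $g(y)\ge-t$. Then $g(x)\ge2g(y)-g(2y-x)\ge-5t$. Hence $|g(x)-f(x)|\le5t$. ∎

**Proof of Corollary 1.** For $d\le3$, condition (2) reads $\varphi(t)\ge1/m$ with $m=n/(C_0^2L^{16})$. Theorem 1 therefore gives $|\widehat f(x)-f(x)|\le18r_m(f,x)$ for all $x$. If $C_2\ge C_1C_0^2$, then $C_1n'\le m$, and Lemma 1 gives $r_m(f,x)\le\omega_{n'}(f,x)$.

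For the second claim, put $A=\sqrt{C_1}\,C_0L^8\ge1$ and take $C_2\ge18\sqrt{C_1}\,C_0$. Let $t$ be slightly larger than $\omega_n(f,x)$, so that $At\le\sigma$. By Lemma 1, $\varphi(t)\ge1/(C_1n)$. Hence $\varphi(At)\ge A^2\varphi(t)\ge1/m$, and Theorem 1 bounds the error by $18At$. Let $t$ decrease to $\omega_n(f,x)$. ∎

**Proof of Corollary 2.** Constants in this proof may depend on the model and on $x$. For small $t$, the set $B_t(x)$ contains a box with sides of order $t^{1/\beta_j}$ for $j\le q$, and of order one for $j>q$. Hence $\lambda\{B_t(x)\}\gtrsim t^\nu$, and (2) holds when $t$ is a large multiple of $(L^{16}/n)^{1/(2+\nu)}$. Theorem 1 and the Borel–Cantelli lemma give the first claim.

Under the reverse inequality, a fixed small multiple of $B_t(x)$ lies in a box with sides of the same orders. Thus $\lambda\{B_t(x)\}\asymp t^\nu$, and Lemma 1 gives the second claim. ∎

**Proof of Theorem 2.** A cap of the ball with small angular radius $\theta$ has measure of order $\theta^{d+1}$. We can therefore find $M\ge c\,n^{(d-1)/(d+1)}$ disjoint caps, each of probability $1/n$.

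Each cap contains a design point with probability at least $1-e^{-1}$. These events are pairwise negatively correlated, since $(1-2/n)^n\le(1-1/n)^{2n}$. By Chebyshev's inequality, at least $M/2$ caps are occupied with probability tending to one. Every occupied cap contains a vertex of the convex hull of the design.

Raising a convex function at one vertex of the hull preserves its convexity on the hull. Hence (1) gives $\widehat f(X_i)\ge Y_i=\xi_i$ at each vertex. The errors are independent of the design, and $\mathbb E(\xi_i)_+=\sigma/\sqrt{2\pi}$. Thus, with probability tending to one,

$$\sum_i\widehat f(X_i)_+\ge\sigma M/6.$$

Applying (1) with $g=\widehat f\pm1$ gives $\sum_i\widehat f(X_i)=\sum_i\xi_i=O_p(\sigma\sqrt n)$. For $d\ge4$ we have $\sqrt n=o(M)$. Therefore, with probability tending to one,

$$\min_i\widehat f(X_i)\le-\frac{\sigma M}{7n}\le-c\,\sigma n^{-2/(d+1)}.\tag{12}$$

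Put $A=\max_j|\widehat f(x_j)|$. The simplex contains the centered ball of radius $1/(2d)$, so $\widehat f\le A$ on that ball. For every $y\in\Omega$, convexity gives

$$\widehat f(y)\ge(2d+1)\widehat f(0)-2d\,\widehat f\{-y/(2d)\}\ge-(4d+1)A.$$

Together with (12), this proves the first claim.

For the second claim, each $B_t(x_j)$ contains the open ball of radius $1/2$. Hence $r_m(0,x_j)\le2^{d/2}\sigma m^{-1/2}$ for $m\ge2^d$, and Lemma 1 completes the proof. ∎
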